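# When Does Feasibility Imply Convergence in Anytime Model Predictive Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime Model Predictive Control (MPC) relies on constraints that force convergence whichever feasible solution the solver returns. This paper determines when a given set of constraints has this property, and how slow the convergence can be. We consider nominal, bounded schemes whose constraints active at a steady state are linear, together with a linear error signal. The error converges for all feasible choices if and only if a rank condition holds on the unit circle. In that case either it decays exponentially, uniformly over all choices, or the worst-case number of steps with error above $\varepsilon$ is $\Theta(\varepsilon^{-1/\alpha})$ for a rational $\alpha>0$ given by a finite formula. Every positive rational occurs, even among recursively feasible polyhedral schemes. Moreover, if convergence is uniform, the settling time is polynomial in $1/\varepsilon$. For rational data, convergence, uniform convergence and exponential convergence are each decidable in polynomial time.

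## I. Introduction

An MPC controller that shares a processor with other tasks may have to accept the first feasible plan its solver finds. Convergence must then follow from the constraints alone. The usual remedy is to constrain the cost, or an artificial Lyapunov function, to decrease [2], [3]. Bemporad, Bernardini and Patrinos [1] treat the predicted violations of a target set as a budget, from which the current violation is deducted at each step. Any feasible solution then gives convergence to the set.

These are sufficient conditions for particular designs. They leave open the converse question. Given the constraints of a scheme, does *every* sequence of feasible solutions converge, and for how long can the worst solver keep the error large?

Neighbouring results do not answer this question. When the solver returns the optimum, global asymptotic stability of linear MPC is undecidable [4]. Stabilizability tests for convex processes [5] concern the existence of one good trajectory. Work on linear-constraint loops [6], [7] concerns whether an infinite run exists. The closest results come from turnpike theory. Radner [8] and McKenzie [9] used a linear price function to show that efficient paths approach a ray or a facet of the production cone, and McKenzie related convergence within the facet to roots of modulus one. A similar linear function appears in economic MPC [10]. Lemma 2(i) below is this classical argument, and our rank condition is in the same spirit. To our knowledge, the exact rates and the classification are new.

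In this paper we treat bounded schemes whose active constraints at a steady state are linear (Assumption 1). For a linear error signal, exactly one of the following holds:

1. Some sequence of feasible solutions does not converge.
2. All converge, but an error of fixed size can occur arbitrarily late.
3. All converge uniformly, at a polynomial but not an exponential rate.
4. All converge uniformly and exponentially.

In cases 2 and 3 we determine the worst-case number of steps with error above $\varepsilon$, up to constant factors. The exponent has two sources. The constraints imply a hierarchy of budgets, which we read off from parametric linear programs (LPs). The solver can then spend these budgets on oscillations near a resonant frequency. We bound that effect by a multiscale form of the smoothing argument behind Gagliardo–Nirenberg inequalities [11].

Section II gives the setup and Section III the decay of the constraint slacks. Section IV proves the main theorem. Section V treats settling times and decidability, and Section VI gives examples.

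### A. Notation

A prime denotes transposition, $e_i$ a unit vector, and $\|\cdot\|$ the maximum norm. Vector inequalities are componentwise. For sequences we write

$$(\sigma w)(t)=w(t+1),\qquad \Delta=1-\sigma,\qquad (\Sigma w)(t)=\sum_{k\ge t}w(k).$$

For a polynomial $p$, $|p|$ is the sum of the moduli of its coefficients. For a nonzero rational function, $\operatorname{ord}_\mu$ is its order of vanishing at $\mu$, negative at a pole. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the scheme and the error signal, but never on the run or on $t,T,\tau,\varepsilon$.

## II. Feasibility-Based Schemes

Let $z(t)\in\mathbb R^d$ collect the plant state, the plan, and any slack or memory variables at time $t$, as deviations from a steady state. The nominal plant and the constraints define a set $\mathcal R\subset\mathbb R^{2d}$ of admissible transitions. A *run* is a sequence with $(z(t),z(t+1))\in\mathcal R$ for all $t\in\mathbb N$. Runs are infinite by definition, and recursive feasibility is neither assumed nor tested.

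**Assumption 1.** There are $G,E\in\mathbb R^{m\times d}$ and $0<\rho\le\bar\rho$ such that the cone $\mathcal K=\{(z,z^+):Gz\ge Ez^+\}$ satisfies

$$\mathcal K\cap[-\rho,\rho]^{2d}\subseteq\mathcal R\subseteq\mathcal K\cap[-\bar\rho,\bar\rho]^{2d}.$$

Every polytope containing the origin qualifies, with equalities written as pairs of inequalities. Constraints that hold throughout a neighbourhood of the origin may be nonlinear.

For example, take a linear plant with bounded constraints $g(x,u)\le0$ and target set $\{x:f(x)\le0\}$. The scheme of [1] uses plans satisfying

$$x_{k+1}=Ax_k+Bu_k,\quad g(x_k,u_k)\le0,\quad f(x_N)\le0,\quad \xi_k\ge\max\{f(x_k),0\},$$

with a bounded initial budget $\sum_k\xi_k$. Consecutive plans are linked by

$$x_0^+=x_1,\qquad \sum_{k=1}^{N-1}\xi_k^+\le\sum_{k=1}^{N-1}\xi_k-\xi_1. \tag{1}$$

This is the form with the decrement in [1, Sec. III-B]. We store the slack variables $\xi_k$, which can only enlarge the set of closed loops. Assumption 1 holds at an admissible steady state in the target set if $f$ and $g$ are polyhedral. It also holds if they are continuous and negative there, as in the ellipsoidal design of [1].

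Fix an error $y=c'z$, such as a component of the tracking error, or $\xi_1$ in (1). Taking suprema over all runs, from all initial conditions, define

$$W(\varepsilon)=\sup\#\{t:|y(t)|>\varepsilon\},\qquad Q(t)=\sup|y(t)|.$$

Let $P(\lambda)=G-\lambda E$, with rows $P_i(\lambda)$.

**Definition 1.** Row $i$ is *tight* if $P(1)v\ge0$ implies $P_i(1)v=0$. The set of tight rows is denoted by $\mathcal T$.

The rank condition is

$$P_{\mathcal T}(\mu)v=0\ \Longrightarrow\ c'v=0\qquad\text{for all }v\in\mathbb C^d,\ |\mu|=1. \tag{H}$$

Call a real sequence $z$ a *trajectory* if $P_{\mathcal T}(\sigma)z\ge0$ and $\|z(t)\|\le1$ for all $t\in\mathbb N$. Its *slack* is $s=P_{\mathcal T}(\sigma)z$.

**Lemma 2.** Let Assumption 1 hold.

(i) There are $\pi^\circ>0$ and a linear function $\phi$ such that every trajectory satisfies
$$\phi(z(t+1))=\phi(z(t))-\pi^{\circ\prime}s(t).$$

(ii) If $z$ is a run, then $z/\bar\rho$ is a trajectory. Conversely, there are $v^*\in\ker P_{\mathcal T}(1)$ and $\eta>0$ such that $v^*+\eta z$ is a run for every trajectory $z$.

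(iii) If (H) fails, then $y(t)\not\to0$ along some run.

*Proof.* Adding one witness for each non-tight row and scaling gives $v^*$ with $\|v^*\|\le\rho/2$, $P_{\mathcal T}(1)v^*=0$, and $P_i(1)v^*>0$ for $i\notin\mathcal T$. This gives (ii) for small $\eta$.

If $P_{\mathcal T}(1)v\ge0$, then $P(1)(v^*+\eta v)\ge0$ for small $\eta>0$, so $P_{\mathcal T}(1)v=0$. Stiemke's theorem of the alternative gives $\pi^\circ>0$ with $\pi^{\circ\prime}G_{\mathcal T}=\pi^{\circ\prime}E_{\mathcal T}$. Then $\phi(z)=\pi^{\circ\prime}G_{\mathcal T}z$ satisfies (i).

For (iii), scale a vector $v$ violating (H) so that $\|v\|\le1$ and $c'v>0$. Both sequences $v^*\pm\eta\operatorname{Re}(\mu^tv)$ are runs. Their errors differ by $2\eta\,c'v\operatorname{Re}\mu^t$, which does not tend to zero. ∎

Thus every scheme contains a linear budget like (1), although the quantity deducted need not bound the error.

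Under (H) we have $c'v^*=0$, so replacing runs by trajectories changes errors only by constant factors. **From now on we delete the non-tight rows and work with trajectories.** We keep the names $P$ and $m$.

## III. Decay of the Constraint Slacks

### A. Orders of sequences

The sequences below may be complex. They depend on a trajectory, and all bounds are uniform over trajectories.

**Definition 3.** A sequence $w$ has

- *order* $0$ if $|w(t)|\lesssim1$;
- *order* $a\in\{1,2,\dots\}$ if $\sum_t(1+t)^{a-1}|w(t)|\lesssim1$;
- *order* $\infty$ if $|w(t)|\lesssim\kappa^t$ for a fixed $\kappa\in(0,1)$.

It *decays polynomially* if $|w(t)|\lesssim(1+t)^{-\beta}$ for a fixed $\beta>0$. For $|\mu|=1$, it is *$\mu$-balanced* if $|\sum_{t<T}\mu^{-t}w(t)|\lesssim1$.

Each order implies all lower ones, and fixed polynomials in $\sigma$ preserve all these properties. If $w$ has order $a\ge1$, then $\Sigma w$ has order $a-1$, tends to zero, and satisfies $\Delta\Sigma w=w$. By Lemma 2(i), each $s_i$ has order 1. We will also use the following fact.

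**(F)** A bounded sequence with Cesàro mean zero that is annihilated by a power of $\Delta$ is zero. Indeed, it is a bounded polynomial in $t$, hence constant.

Let $M_\tau=(1+\sigma+\dots+\sigma^{\tau-1})/\tau$ be the moving average of integer length $\tau\ge1$.

**Lemma 4.** Let $x$ have order 0, and put $w=(\mu-\sigma)x$.

(i) Let $|\mu|\ne1$. If $w$ has order $a\le\infty$, or decays polynomially, the same holds for $x$.

(ii) Let $|\mu|=1$ and let $x$ be $\mu$-balanced. If $w$ has order $\infty$, or decays polynomially, the same holds for $x$.

(iii) Under (H), $y$ is $\mu$-balanced for every $|\mu|=1$.

*Proof.* For $|\mu|<1$ and $|\mu|>1$ we have, respectively,

$$x(t)=\mu^tx(0)-\sum_{k<t}\mu^{t-1-k}w(k),\qquad x(t)=\sum_{k\ge0}\mu^{-k-1}w(t+k).$$

Convolution with a geometric kernel preserves each property in (i).

For (ii), compare $\mu^{-t}x(t)$ with its moving average to get

$$|x(t)|\lesssim\tau^{-1}+\tau\sup_{k\ge t}|w(k)|.$$

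Optimizing over $\tau$ gives $|x(t)|\lesssim\sup_{k\ge t}|w(k)|^{1/2}$.

For (iii), note that

$$P(\mu)\sum_{t<T}\mu^{-t}z(t)=\sum_{t<T}\mu^{-t}s(t)+\mu E\big(\mu^{-T}z(T)-z(0)\big).$$

The right side is uniformly bounded. By (H), $c'$ is a linear combination of the rows of $P(\mu)$. ∎

### B. A hierarchy of budgets

For small $\delta>0$, consider the dual pair of LPs

$$
\begin{aligned}
\nu_i(\delta)&=\max\{P_i(1-\delta)v:\ P(1-\delta)v\ge0,\ \|v\|\le1\}\\
&=\min\{\|\pi'P(1-\delta)\|_1:\ \pi\ge e_i\}.
\end{aligned}\tag{2}
$$

The primal maximizes the $i$-th slack over trajectories of the form $(1-\delta)^tv$. LP duality holds over the field of real rational functions, ordered by their sign as $\delta\downarrow0$ [12]. Hence $\nu_i$ and a pair of optimal solutions are rational functions of $\delta$ on some interval $(0,\delta_0)$.

Let $a_i=\operatorname{ord}_0\nu_i$, with $a_i=\infty$ if $\nu_i\equiv0$. Since $\pi^{\circ\prime}P(1-\delta)=\delta\pi^{\circ\prime}E$, we have $a_i\ge1$. The average $v^\circ(\delta)$ of the primal solutions (zero if $m=0$) satisfies

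$$\|v^\circ(\delta)\|\le1,\qquad P_i(1-\delta)v^\circ(\delta)\gtrsim\delta^{a_i}\quad\text{for all }i, \tag{3}$$

where $\delta^\infty=0$. The next lemma shows that these LPs control all trajectories.

**Lemma 5.** Each slack $s_j$ has order $a_j$.

*Proof.* Let $b_i^*\ge1$ be the supremum of the finite orders of $s_i$. Take the dual solution $\pi$ for row $j$. Let $I$ be its support and put $o_i=\operatorname{ord}_0\pi_i$ for $i\in I$. Then $j\in I$, $o_j\le0$, and $\pi'P(1-\delta)=O(\delta^{a_j})$.

Suppose $b_j^*<a_j$. Set

$$b=\min_{i\in I}(o_i+b_i^*)<a_j,\qquad b_i=b-o_i\le b_i^*.$$

Divide $\pi'P$ by $\delta^b$ and multiply by a common denominator that is positive at zero. This gives

$$\sum_{i\in I}\delta^{-b_i}p_i(\delta)P_i(1-\delta)=\delta\,q(\delta)', \tag{4}$$

with polynomials $p_i$, $q$ and $p_i(0)>0$.

Let $w_i=\Sigma^{b_i}s_i$ if $b_i\ge0$, and $w_i=\Delta^{-b_i}s_i$ otherwise. These sequences have order 0 and tend to zero. We claim that

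$$\sum_{i\in I}p_i(\Delta)w_i=\Delta\,q(\Delta)'z. \tag{5}$$

Multiplying (4) by a large power of $\delta$, substituting $\delta=\Delta$, and applying the result to $z$ shows that a power of $\Delta$ annihilates the difference of the two sides. Both sides are bounded with mean zero, so (F) gives (5).

By (5), $\sum_{b_i\ge0}p_i(0)w_i$ equals $\Delta$ applied to a sequence of order 0. Its terms are nonnegative, so each of them has order 1. For an index $i$ attaining the minimum in $b$ we have $b_i=b_i^*$, and

$$\sum_k\binom{k+b_i}{b_i}s_i(k)=\sum_tw_i(t)\lesssim1.$$

Thus $s_i$ has order $b_i^*+1$, a contradiction. Hence $b_j^*\ge a_j$ for every $j$.

It remains to prove exponential decay when $a_j=\infty$. Now $\pi'P\equiv0$, which forces $\nu_i\equiv0$ for every $i\in I$. These slacks therefore have all finite orders. Repeat the construction with any integer $b$ for which all $b_i\ge1$. Then (5) holds with $q=0$, and each $w_i$ is nonnegative and nonincreasing.

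Put $V=\sum_ip_i(0)w_i$. By (5), $V$ is a fixed linear combination of shifts of the sequences $\Delta w_i$, and $0\le\Delta w_i\lesssim\Delta V$. So there are fixed $C>1$ and $k\ge1$ with

$$V(t)\le C\big(V(t)-V(t+k)\big).$$

Hence $V(t+k)\le(1-1/C)V(t)$. Since $s_j\le w_j\lesssim V$, the claim follows. ∎

## IV. Worst-Case Convergence

Append the rows $P_{m+j}=e_j'$, $j=1,\dots,d$, and set $s_{m+j}=z_j$ and $a_{m+j}=0$. They express boundedness and carry no sign constraint. For all $m+d$ rows, $s_i=P_i(\sigma)z$ has order $a_i$.

Among the rows with $a_i=\infty$, fix a maximal subset $J$ that is linearly independent over $\mathbb C(\lambda)$. A *basis* is a set $\mathcal B\supseteq J$ of $d$ independent rows. Each basis gives a unique expansion

$$c'=\sum_{i\in I_{\mathcal B}}\gamma_{\mathcal B,i}(\lambda)P_i(\lambda),\qquad I_{\mathcal B}\subseteq\mathcal B, \tag{6}$$

with nonzero rational coefficients. By Cramer's rule, $|\operatorname{ord}_\mu\gamma_{\mathcal B,i}|\le d$. Define

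$$\alpha(\mu,\theta)=\max_{\mathcal B}\min_{i\in I_{\mathcal B}}\big(a_i+\theta\operatorname{ord}_\mu\gamma_{\mathcal B,i}\big),\qquad
\alpha=\min_{|\mu|=1,\ 0\le\theta\le1}\alpha(\mu,\theta), \tag{7}$$

with $\min\emptyset=\infty$. The pair $(\mu,\theta)$ describes an oscillation that lasts $T$ steps at distance $T^{-\theta}$ from the frequency $\mu$.

We have $\alpha=\infty$ exactly when $c'$ lies in the rational span of the rows $J$. Otherwise there are finitely many distinct functions $\alpha(\mu,\cdot)$, each continuous and piecewise affine with integer coefficients. The minimum is then attained and rational.

**Theorem 6.** Let Assumption 1 hold. Then $y(t)\to0$ along every run if and only if (H) holds. In that case $\alpha>0$, and:

(i) if $\alpha<\infty$, then $W(\varepsilon)\asymp\varepsilon^{-1/\alpha}$ as $\varepsilon\downarrow0$;

(ii) if $\alpha=\infty$, then $Q(t)\lesssim\kappa^t$ for some $\kappa\in(0,1)$.

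*Proof.* Necessity is Lemma 2(iii). Both (i) and (ii) imply convergence, so we assume (H) and prove them.

If $\alpha=\infty$, clearing denominators in (6) gives a nonzero polynomial $p$ such that $p(\sigma)y$ has order $\infty$. Lemma 4 removes the linear factors of $p$ one at a time, which proves (ii). From now on let $\alpha<\infty$, and let $T$ be a large integer.

*Step 1: lower bound.* Choose a minimizer $(\mu,\theta)$ in (7) with $\theta>0$. This is possible because $\alpha(\mu,0)=\alpha(\tilde\mu,1)$ whenever $\tilde\mu$ is not a zero or pole of any $\gamma_{\mathcal B,i}$. Put

$$r=1-1/T,\qquad \lambda_T=r\mu\exp(\mathrm iT^{-\theta}).$$

Then $|\lambda_T-\mu|\asymp T^{-\theta}$. Every fixed nonzero rational function $h$ therefore satisfies $|h(\lambda_T)|\asymp T^{-\theta\operatorname{ord}_\mu h}$.

Choose a basis maximizing

$$\sum_{k\in\mathcal B\setminus J}a_k-\theta\operatorname{ord}_\mu\det P_{\mathcal B}.$$

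By (7), some $i\in I_{\mathcal B}\setminus J$ has $a_i+\theta\operatorname{ord}_\mu\gamma_{\mathcal B,i}\le\alpha$. Let $v_T$ solve $P_i(\lambda_T)v_T=T^{-a_i}$ and $P_k(\lambda_T)v_T=0$ for the other $k\in\mathcal B$. We claim that

$$|c'v_T|\gtrsim T^{-\alpha},\qquad |P_k(\lambda_T)v_T|\lesssim T^{-a_k}\quad(k=1,\dots,m+d), \tag{8}$$

where $T^{-\infty}=0$.

The first bound follows from (6). The second is clear for $k\in\mathcal B$, and also for $a_k=\infty$, since such rows lie in the span of $J$. For any other $k$, let $\mathcal B'$ be $\mathcal B$ with $i$ replaced by $k$. Cramer's rule gives

$$P_k(\lambda_T)v_T=\pm T^{-a_i}\frac{\det P_{\mathcal B'}(\lambda_T)}{\det P_{\mathcal B}(\lambda_T)}.$$

Either the numerator vanishes identically, or $\mathcal B'$ is a basis and the maximality of $\mathcal B$ gives the bound.

By (8), $v_T$ is bounded and its accumulation points are annihilated by the first $m$ rows of $P(\mu)$. Condition (H) gives $c'v_T\to0$. Hence $\alpha>0$.

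By (3) and (8), for a small fixed $\eta>0$ the four sequences

$$z(t)=\tfrac12r^tv^\circ(1/T)+\eta\operatorname{Re}(\zeta\lambda_T^tv_T),\qquad\zeta\in\{\pm1,\pm\mathrm i\},$$

are trajectories. For each $t<T$, one of them has $|y(t)|\ge\eta r^t|c'v_T|/\sqrt2\gtrsim T^{-\alpha}$. So one of them has such an error at $T/4$ or more times. This proves $W(\varepsilon)\gtrsim\varepsilon^{-1/\alpha}$.

*Step 2: a seminorm for the upper bound.* Define

$$\|w\|_T=\inf_{w=w_0+w_1}\Big(\sup_{t\ge T}|w_0(t)|+\frac1T\sum_{t\ge T}|w_1(t)|\Big).$$

This seminorm is unchanged by multiplication by $\mu^{-t}$ when $|\mu|=1$. Moreover,

$$\|p(\sigma)w\|_T\le|p|\,\|w\|_T,\qquad \|w\|_T\lesssim T^{-a}\ \text{ if $w$ has finite order }a. \tag{9}$$

If $\|y\|_T<\varepsilon/2$, Markov's inequality shows that $|y(t)|>\varepsilon$ at fewer than $T$ times $t\ge T$, hence at most $2T$ times in all. It therefore suffices to prove

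$$\|y\|_T\lesssim T^{-\alpha}. \tag{10}$$

When applying (9), we treat order $\infty$ as a sufficiently large finite order.

*Step 3: separating the poles.* Let $\Lambda$ be a finite nonempty set containing all poles of all $\gamma_{\mathcal B,i}$. By Bézout's identity, there are polynomials $\omega_\mu$, $\mu\in\Lambda$, that sum to 1, with $\omega_\mu$ vanishing to order at least $d$ on $\Lambda\setminus\{\mu\}$. It suffices to prove (10) for each $x=\omega_\mu(\sigma)y$.

Fix $\mu\in\Lambda$. For any basis, write $k_i=\operatorname{ord}_\mu\gamma_{\mathcal B,i}$. Then $\omega_\mu\gamma_{\mathcal B,i}$ is $(\mu-\lambda)^{k_i}$ times a polynomial. Hence (6) gives

$$(\mu-\sigma)^dx=\sum_{i\in I_{\mathcal B}}(\mu-\sigma)^{d+k_i}w_i,\qquad w_i\text{ of order }a_i. \tag{11}$$

Suppose $|\mu|\ne1$. Take a basis that is optimal in (7) at $\theta=0$. All $a_i$ in (11) are then at least $\lceil\alpha\rceil$. By Lemma 4(i), $x$ has order $\lceil\alpha\rceil$, which gives (10) for $x$.

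Suppose $|\mu|=1$. Multiplying by $\mu^{-t}$ and absorbing constants, we may replace $\mu-\sigma$ by $\Delta$ in (11). The new sequence $x$ is 1-balanced by Lemma 4(iii). The remaining steps treat this case.

*Step 4: frequency bands.* Introduce the high-pass and low-pass filters

$$H_\tau=(1-M_\tau^d)^d,\qquad L_\tau=1-H_\tau.$$

We have $|M_\tau|=1$, $|\Delta M_\tau|=2/\tau$, and $(1-M_\tau)/\Delta$ is a polynomial of norm at most $\tau$. Also, $L_\tau$ is $M_\tau^d$ times a polynomial of bounded norm. Thus $H_\tau$ is divisible by $\Delta^d$, and

$$|\Delta^kL_\tau|\lesssim\tau^{-k},\qquad|H_\tau/\Delta^k|\lesssim\tau^k\qquad(0\le k\le d). \tag{12}$$

Choose $0=\theta_0<\dots<\theta_\ell=1$ such that one basis is optimal for $\alpha(\mu,\cdot)$ on each interval $[\theta_{j-1},\theta_j]$. Put $\tau_j=\lceil T^{\theta_j}\rceil$. Since $L_1=1$,

$$1=\sum_{j=1}^{\ell}L_{\tau_0}\cdots L_{\tau_{j-1}}H_{\tau_j}+L_{\tau_0}\cdots L_{\tau_\ell}.$$

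The number of terms does not depend on $T$, and all factors have bounded norm. So it suffices to estimate $L_{\tau_{j-1}}H_{\tau_j}x$ and $L_Tx$.

Use (11) for the basis of the $j$-th interval, and apply the polynomial $L_{\tau_{j-1}}H_{\tau_j}/\Delta^d$:

$$L_{\tau_{j-1}}H_{\tau_j}x=\sum_i\big(\Delta^{k_i}L_{\tau_{j-1}}H_{\tau_j}\big)w_i.$$

By (12), the polynomial in parentheses has norm $\lesssim\tau_{j-1}^{-k_i}$ if $k_i\ge0$, and $\lesssim\tau_j^{-k_i}$ if $k_i<0$. By (9), the $i$-th term has seminorm $\lesssim T^{-a_i-\theta k_i}$, where $\theta$ is an endpoint of the interval. The basis is optimal at both endpoints, so this is at most $T^{-\alpha}$.

*Step 5: the lowest band.* Take a basis optimal at $\theta=1$. Each $a_i+k_i$ is at least $\alpha>0$, hence at least 1. We claim that

$$x=\sum_{k_i<0}\Sigma^{-k_i}w_i+\sum_{k_i\ge0}\Delta^{k_i}w_i.$$

A term in the first sum has order $a_i+k_i\ge1$. A term in the second has $a_i\ge1$ or $k_i\ge1$. So all terms, like $x$, are bounded with mean zero. By (11), $\Delta^d$ annihilates the difference of the two sides, and (F) proves the claim.

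Applying $L_T$ and using (9) and (12) gives

$$\|L_Tx\|_T\lesssim\sum_iT^{-a_i-k_i}\lesssim T^{-\alpha}.$$

This completes the proof of (10). ∎

## V. Settling Time and Decidability

### A. Uniform convergence

Theorem 6 counts the large errors but does not say how late they can occur. That depends on which budgets can be saved indefinitely. In this section $P$ again consists of the $m$ tight rows.

For $\mathcal V\subseteq\{1,\dots,m\}$, consider the equations

$$P(\lambda)v(\lambda)=(1-\lambda)p(\lambda),\qquad p_i\equiv0\ \text{ for }i\in\mathcal V. \tag{13}$$

Let $Y(\mathcal V)\subseteq\mathbb R^m$ be the space of values $p(1)$ of their real polynomial solutions. We use the following procedure, a form of facial reduction [13].

Start from $\mathcal V=\emptyset$. While some nonzero $\pi\ge0$ with $\pi_{\mathcal V}=0$ is orthogonal to $Y(\mathcal V)$, add its support to $\mathcal V$. The procedure stops after at most $m$ additions. By Stiemke's theorem, the final $Y(\mathcal V)$ contains a vector that is positive outside $\mathcal V$.

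**Theorem 7.** Let Assumption 1 and (H) hold, and let $\mathcal V$ be the final set. If $c'$ lies in the $\mathbb R(\lambda)$-span of the rows $P_{\mathcal V}$, then $Q(t)\lesssim(1+t)^{-\beta}$ for some $\beta>0$. Otherwise $\inf_tQ(t)>0$.

*Proof.* We first show by induction that $s_i$ decays polynomially for every $i\in\mathcal V$. Suppose this holds for the current set, and let $\pi$ be the next vector found.

The rational solutions $(v,p)$ of (13) have a minimal polynomial basis $X(\lambda)$, which has full column rank at every $\lambda$ [14]. So $X$ has a rational left inverse $X^\sharp$ that is regular at 1. The row

$$(0,\pi')(I-XX^\sharp)$$

annihilates all rational solutions. It equals $(0,\pi')$ at $\lambda=1$, because $(0,\pi')X(1)=0$. After clearing denominators it takes the form $((1-\lambda)q',\tilde\pi')$, with polynomial vectors $q,\tilde\pi$ and $\tilde\pi(1)=\pi$.

Consequently, $\tilde\pi'P+(1-\lambda)^2q'$ annihilates $\ker P_{\mathcal V}$, and so lies in the rational span of $P_{\mathcal V}$. Multiplying $q$ and $\tilde\pi$ by a polynomial equal to 1 at $\lambda=1$, we may assume that the coefficients have poles only at 1.

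Put $x=\tilde\pi(\sigma)'s+\Delta^2q(\sigma)'z$. By the induction hypothesis, $\Delta^kx$ decays polynomially for some $k$. Since $x$ has order 0 and is 1-balanced, Lemma 4(ii) gives $|x(t)|\lesssim(1+t)^{-\beta}$ for some $\beta\in(0,1]$.

Write $\pi's=x+\Delta w_1+\Delta^2w_0$, with $w_1$ of order 1 and $w_0$ of order 0, and apply the filter $K=\tau M_\tau^2$. Its coefficients are nonnegative and sum to $\tau$, and the coefficient of $\sigma^{\tau-1}$ is 1. The coefficients of $K\Delta$ have modulus at most $1/\tau$, and $|K\Delta^2|=4/\tau$. Since $\pi's\ge0$,

$$\pi's(t+\tau-1)\le(K\pi's)(t)\lesssim\tau(1+t)^{-\beta}+\tau^{-1}.$$

For large $T$, take $\tau=\lceil T^{\beta/2}\rceil$ and $t=T-\tau+1$. This gives $\pi's(T)\lesssim T^{-\beta/2}$ and completes the induction.

If $c'$ lies in the span of $P_{\mathcal V}$, then $h(\sigma)y$ decays polynomially for some nonzero polynomial $h$. By Lemma 4, so does $y$.

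Otherwise, choose a real polynomial vector $v_1$ with $P_{\mathcal V}v_1\equiv0$ and $c'v_1\not\equiv0$. Choose also a polynomial solution of (13) with $p_i(1)>0$ for all $i\notin\mathcal V$. On $\mathbb Z$, define the bounded sequences

$$\psi(t)=r^{|t|},\qquad z_0=v(\sigma)\Sigma\psi,\qquad z_1=v_1(\sigma)\mathbf 1_{\{0\}},$$

where $0<r<1$. The slack of $z_0$ is $p(\sigma)\psi$, which vanishes on the rows $\mathcal V$. Since $r^k\le\psi(t+k)/\psi(t)\le r^{-k}$ for $k\ge0$, it is positive at all times on the other rows once $r$ is close to 1.

The slack of $z_1$ has finite support and vanishes on the rows $\mathcal V$. Hence $z_0\pm\eta z_1$ both have nonnegative slack for small $\eta>0$. Since $c'z_1\not\equiv0$, one of them has a nonzero error at some time. After a fixed scaling, its translates are trajectories with that same error at any prescribed time. ∎

### B. Deciding the four cases

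**Proposition 8.** Let Assumption 1 hold with given rational $G$, $E$ and $c$. Then one can decide in polynomial time which of the four cases of Section I holds.

*Proof.* One LP per row identifies the tight rows.

Condition (H) says that appending $c'$ to $P(\mu)$ never raises the rank on the unit circle. Smith forms over $\mathbb Q[\lambda]$ are computable in polynomial time [15]. Condition (H) holds exactly when the two matrices have equally many nonzero invariant factors, and corresponding factors have the same zeros on the circle. Polynomial gcds and Sturm sequences decide this.

Whether $\nu_i(\delta)=0$ depends only on the signs of the minors of $P(1-\delta)$. These minors have degree at most $d$ and coefficients of polynomial bit length. By Cauchy's root bound, their signs are constant on $(0,\delta_1]$ for an explicit $\delta_1$ of polynomial bit length. Solving (2) at $\delta_1$ thus identifies the rows with $a_i=\infty$. A rank test over $\mathbb Q(\lambda)$ then decides whether $\alpha=\infty$. By Theorem 6(i), a finite $\alpha$ excludes exponential decay of $Q$.

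Finally, (13) is a matrix pencil with $d+m$ columns, so a minimal basis has degree at most $d+m$. Such a basis generates all polynomial solutions [14]. Hence each $Y(\mathcal V)$ is obtained from a linear system of polynomial size in the original data, and each $\pi$ from an LP. A last rank test applies Theorem 7. ∎

## VI. Examples

### A. A budget on the violation

Consider (1) with $f(x)=\|x\|$, $x\in\mathbb R^n$, $N\ge n+2$, and $g$ continuous with $g(0,0)<0$. Let $y$ be a state component whose row of $B$ is nonzero. The budget gives $W(\varepsilon)\lesssim1/\varepsilon$.

By the Cayley–Hamilton theorem, some input sequence moves $y$ away from zero and returns the state to the origin in $n+1$ steps. Such a loop of amplitude $2\varepsilon$ costs $O(\varepsilon)$. The solver can keep the unused budget in $\xi_{N-1}$ and execute these loops whenever it likes. Thus $\alpha=1$, and the scheme belongs to case 2.

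Increasing weights, an idea used for costs in [16], change the class. Replace the budget inequality in (1) by

$$\sum_kk\,\xi_k^+\le\sum_k(k-1)\,\xi_k.$$

The shifted plan remains feasible, and $\sum_kk\xi_k$ contracts by the factor $(N-2)/(N-1)$. This is case 4.

### B. Every rational exponent occurs

**Proposition 9.** For every rational $\alpha>0$ there is a recursively feasible, bounded polyhedral MPC scheme, for a controllable linear plant and a linear error, with $W(\varepsilon)\asymp\varepsilon^{-1/\alpha}$.

*Proof.* Write $\alpha=a-1+j/n$ with integers $a\ge1$ and $1\le j\le n$. Take the integrator chain $\Delta^nw=u$, with state $x=(w,\Delta w,\dots,\Delta^{n-1}w)$ and error $y=\Delta^jw$. It is controllable, and its state matrix $A$ is invertible.

A stage is $\chi=(x,u,h_1,\dots,h_a)$ with $0\le h_l\le1$. Consecutive stages must satisfy

$$x^+=Ax+Bu,\qquad h_1-h_1^+\ge|u|,\qquad h_l-h_l^+\ge h_{l-1}\quad(2\le l\le a).$$

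Thus $h_1$ is a fuel budget, and each further budget pays for holding the previous one. A plan is $z=(\chi_0,\dots,\chi_N)$ with $N=n+2$ and $\chi_N=0$. The next plan must start at $\chi_1$.

Shifting and appending zero proves recursive feasibility. Solving the dynamics backwards from $x_N=0$ gives $\|x\|\lesssim h_1$ at every stage. In particular, the scheme is bounded.

Along a run, $h_a$ has order 0. Repeated summation by parts shows that $h_l$ has order $a-l$ and $u$ has order $a$. Hence $w$ has order $a-1$. Decompose

$$y=\Delta^jL_\tau w+(H_\tau/\Delta^{n-j})u.$$

With $\tau=\lceil T^{1/n}\rceil$, (9) and (12) give

$$\|y\|_T\lesssim\tau^{-j}T^{1-a}+\tau^{n-j}T^{-a}\lesssim T^{-\alpha}.$$

This is the upper bound.

For the lower bound, let $r=1-1/T$ and $\lambda=r\exp(\mathrm iT^{-1/n})$, and set

$$h_l(t)=T^{l-a}r^t,\qquad w(t)=\eta T^{1-a}\operatorname{Re}(\zeta\lambda^t),\qquad\zeta\in\{1,\mathrm i\}.$$

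Then $\Delta h_l=h_{l-1}$ for $l\ge2$, $|u|\lesssim\eta\,\Delta h_1$, and $\|x\|\lesssim\eta h_1$.

Complete $\chi(t),\chi(t+1)$ to a plan as follows. From stage 2, steer $x$ to zero in $n$ steps, using inputs of size $O(\eta h_1)$. From stage 1, decrease every $h_l$ linearly to zero. This plan is feasible for a small fixed $\eta$ and all $T\ge n+1$. For one of the two values of $\zeta$, we have $|y(t)|\gtrsim T^{-\alpha}$ at $T/2$ or more times. ∎

For $a\ge2$, monotonicity gives $h_1(t)\lesssim t^{1-a}$, so these schemes belong to case 3.

For $a=j=1$, a fuel budget alone drives the velocity to zero, with $W(\varepsilon)\asymp\varepsilon^{-n}$. No bounded function $V$ can then satisfy $V(z)-V(z^+)\ge|y|^p$ on $\mathcal R$ with $0<p<n$, since that would give $W(\varepsilon)\lesssim\varepsilon^{-p}$. For $n\ge3$, every feasible choice converges although no Lyapunov function decreases linearly or quadratically in the error.

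### C. General target sets

Our results cover convergence to a set when it is certified by a stored variable, such as $\xi_1$ in (1). Without such a variable the problem is of a different kind.

Take $x^+=Ax+bu$ with $0\le u\le1$, $\|x\|\le1$ and $\|A\|,\|b\|\le\frac12$. All runs approach the half-space $\{c'x\ge0\}$ if and only if $c'A^kb\ge0$ for every $k$. Sufficiency follows from the solution formula, and necessity from increasingly separated impulses. Up to scaling, this is the Positivity Problem for linear recurrence sequences. A related reduction for reachability appears in [17].

## VII. Conclusions

For bounded schemes with linear active constraints, a rank test decides whether feasibility alone drives a linear error to zero. When it does, convergence is either uniformly exponential, or the worst-case number of large errors follows a power law with the rational exponent given by (7). The budget of [1] is one instance of a structure present in all such schemes, but a budget on the error itself is not necessary.

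We have not determined the best settling exponent $\beta$ in Theorem 7, and we do not claim that formula (7) can be evaluated in polynomial time. Disturbances and curved constraints that are active at the steady state lie outside the analysis.

## References

[1] A. Bemporad, D. Bernardini, P. Patrinos, "A convex feasibility approach to anytime model predictive control," arXiv:1502.07974, 2015.

[2] P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Automat. Control*, vol. 44, 1999.

[3] A. Bemporad, "A predictive controller with artificial Lyapunov function for linear systems with input/state constraints," *Automatica*, vol. 34, 1998.

[4] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[5] J. Eising, M. K. Camlibel, "A geometric approach to convex processes: from reachability to stabilizability," arXiv:2106.05128, 2021.

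[6] A. M. Ben-Amram, J. J. Doménech, S. Genaim, "Multiphase-linear ranking functions and their relation to recurrent sets," arXiv:1811.07340, 2018.

[7] "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770, 2026.

[8] R. Radner, "Paths of economic growth that are optimal with regard only to final states: a turnpike theorem," *Rev. Econ. Stud.*, vol. 28, 1961.

[9] L. W. McKenzie, "Turnpike theorems for a generalized Leontief model," *Econometrica*, vol. 31, 1963.

[10] M. Diehl, R. Amrit, J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[11] L. Nirenberg, "On elliptic partial differential equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 13, 1959.

[12] R. G. Jeroslow, "Asymptotic linear programming," *Oper. Res.*, vol. 21, 1973.

[13] J. M. Borwein, H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *J. Austral. Math. Soc. Ser. A*, vol. 30, 1981.

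[14] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[15] E. Kaltofen, M. S. Krishnamoorthy, B. D. Saunders, "Fast parallel computation of Hermite and Smith forms of polynomial matrices," *SIAM J. Algebraic Discrete Methods*, vol. 8, 1987.

[16] M. Alamir, "Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints," *Automatica*, vol. 87, 2018.

[17] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, "On the decidability of reachability in linear time-invariant systems," *Proc. HSCC*, 2019.
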